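# A SHORT CONVERGENCE PROOF FOR DATA-DRIVEN TIGHT FRAME CONSTRUCTION WITH $L_1$ FIDELITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Wu proposed a proximal alternating scheme which learns a tight frame from an image with impulsive noise. They proved that the whole iterative sequence converges to a stationary point, provided that the proximal parameters stay between two positive constants. Their proof invokes an abstract convergence theorem and the Kurdyka-Łojasiewicz property of nonsmooth semi-algebraic functions. We give a short proof of their theorem, under the same assumptions, which needs neither. Each iterate, extended by a Lagrange multiplier, is an approximate critical point of one of finitely many polynomials. The gradient inequality needed for these polynomials is proved here by minimizing a penalty function. Beyond calculus and linear algebra, we use only the Newton-Puiseux theorem on the roots of a polynomial depending on one parameter.

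*Mathematics subject classification:* 65K05, 90C26, 94A08.

*Key words:* Tight frame, Data-driven, Proximal alternating minimization, Gradient inequality, Convergence analysis.

## 1. Introduction

Tight frames learned from the input data are a useful tool in image restoration. They are usually computed by alternating between thresholding and a singular value decomposition. Each step is explicit, but the underlying model is neither convex nor smooth, so the convergence of the iterates requires an argument.

Cai et al. introduced the data-driven construction in [8] for Gaussian noise. Bao et al. [5] proved sub-sequence convergence of that iteration and gave a proximal variant whose whole sequence converges. Chen and Wu [9] treated impulsive noise by adding a third variable with an $L_1$ penalty. Their main theorem [9, Theorem 4.2] asserts that the resulting iterates converge to a stationary point.

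The proof in [9], like the related ones in [3, 5, 19], belongs to the Kurdyka-Łojasiewicz (KŁ) framework, and we know of no other proof of this theorem. It verifies four hypotheses of an abstract theorem of Attouch et al. [4], using the calculus of limiting sub-differentials. The main difficulty lies in the last hypothesis, the KŁ property of the nonsmooth objective. This is quoted from [7], where it rests on the stratification theory of definable sets. Even for smooth functions, the usual proofs of the gradient inequality of Łojasiewicz [16] go through semi-analytic or o-minimal geometry [6, 15, 18], or through resolution of singularities [11].

In this paper we prove the theorem of Chen and Wu, with no extra assumption, in two steps. First, we prove the gradient inequality for polynomials directly. If it failed, the minimizers of an explicit penalty function would lie on a holomorphic arc along which the chain rule is violated. Second, we record the support of the coefficients, the signs of the noise and the multiplier of the orthogonality constraint. This replaces the objective by finitely many polynomials, to which the inequality applies. The argument uses no semi-algebraic geometry, no nonsmooth KŁ theorem, no abstract convergence theorem and no sub-differential calculus. It also avoids proving that the objective is continuous along the iterates.

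Several ingredients come from earlier work. The inequality itself is due to Łojasiewicz. Following points of small gradient on level sets, and differentiating along an arc, are standard ideas in its proofs [10, 15, 18]. Hanzon and Jibetean [13] added a dominating sum of even powers to a polynomial in order to turn its critical point equations into an eigenvalue problem. We have not seen these ideas combined as in Section 3, where a growth estimate takes the place of the curve selection lemma. Restricting a nonsmooth function to smooth pieces is the idea behind [7]. Hu and Ye [14] applied the polynomial inequality to a Lagrangian to obtain rates under orthogonality constraints, while relying on the KŁ property for convergence itself. The descent estimate and the passage to the limit in the sub-problems are as in [3, 5, 9], and the summation argument is that of [2]; see also [1].

Section 2 recalls the model and the scheme. Section 3 proves the gradient inequality, and Section 4 deduces the convergence theorem. Section 5 contains concluding remarks.

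## 2. A Brief Review of the Model and Algorithm

For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius inner product and norm. We write $\|X\|_0$ for the number of non-zero entries of $X$, and $\|X\|_{e_1}=\sum_{i,j}|X_{ij}|$. Fix a patch matrix $G\in\mathbb R^{m^2\times N}$ and $\lambda,\tau>0$. Let $\chi$ be the set of $m^2\times m^2$ orthogonal matrices. The unknown is $Z=(C,D,F)$, with coefficients $C\in\mathbb R^{m^2\times N}$, filters $D\in\mathbb R^{m^2\times m^2}$ and noise $F\in\mathbb R^{m^2\times N}$. The model of [9] minimizes

$$L(Z)=r(C)+s(D)+t(F)+Q(Z),\tag{2.1}$$

where

$$r(C)=\lambda\|C\|_0,\qquad t(F)=\|F\|_{e_1},\qquad Q(Z)=\tau\|C-D^{\mathrm T}(G-F)\|^2,$$

and $s$ equals $0$ on $\chi$ and $+\infty$ elsewhere. The functions $r,s,t$ are lower semi-continuous, and $Q$ is a polynomial.

Given $0<a<b<\infty$ and $\alpha_k,\beta_k,\gamma_k\in(a,b)$, the scheme is

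$$\begin{cases}
C_{k+1}\in\arg\min_C\ L(C,D_k,F_k)+\alpha_k\|C-C_k\|^2,\\
D_{k+1}\in\arg\min_D\ L(C_{k+1},D,F_k)+\beta_k\|D-D_k\|^2,\\
F_{k+1}\in\arg\min_F\ L(C_{k+1},D_{k+1},F)+\gamma_k\|F-F_k\|^2.
\end{cases}\tag{2.2}$$

The starting point is arbitrary, and any minimizer may be chosen at each step. The second step forces $D_k\in\chi$ for $k\ge1$. Discarding the first iterate if necessary, we may therefore assume $D_0\in\chi$, so that $L(Z_0)<\infty$. Stationary points are defined in the appendix.

## 3. A Gradient Inequality for Polynomials

We use the following classical fact about functions of one complex variable.

**Theorem 3.1** (Newton-Puiseux; see [12, §8]). *Let $h(w,\varepsilon)$ be a monic polynomial in $w$ whose coefficients are meromorphic near $\varepsilon=0$. Then there are an integer $p\ge1$ and finitely many functions $\phi_l$, meromorphic near $0$, such that $h(w,u^p)=\prod_l\,(w-\phi_l(u))$ for all small $u\neq0$.*

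**Proposition 3.1.** *Let $P$ be a real polynomial on $\mathbb R^\nu$ and let $R>0$. There is $\delta\in(0,1)$ such that*

$$\|\nabla P(x)\|\ge P(x)^{1-\delta}\qquad\text{whenever }\|x\|\le R\text{ and }0<P(x)<\delta.\tag{3.1}$$

*Proof.* Suppose not. Then for each integer $j\ge2$ there is a point $x^{(j)}$ with

$$\|x^{(j)}\|\le R,\qquad \varepsilon_j:=P(x^{(j)})\in(0,1/j),\qquad \|\nabla P(x^{(j)})\|<\varepsilon_j^{1-1/j}.$$

Fix an even integer $q>2\deg P$, and for $\varepsilon>0$ put

$$\Phi_\varepsilon(y)=\sum_{i=1}^{\nu}y_i^q+\varepsilon^{-2}\|\nabla P(y)\|^2+\varepsilon^{-4}\big(P(y)-\varepsilon\big)^2.$$

This function is coercive. Let $y^{(j)}$ minimize $\Phi_{\varepsilon_j}$ over $\mathbb R^\nu$. Comparison with $x^{(j)}$ gives

$$\Phi_{\varepsilon_j}(y^{(j)})\le R^q+\varepsilon_j^{-2/j}.\tag{3.2}$$

We first place infinitely many of these minimizers on one arc. By the choice of $q$, the equations $\nabla\Phi_\varepsilon(y)=0$ have the form

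$$y_i^{q-1}=g_i(y,1/\varepsilon),\qquad 1\le i\le\nu,\tag{3.3}$$

where $g_i$ is a polynomial of total degree less than $q-1$ in $y$. Let $v(y)$ be the vector of all monomials in $y$ in which every exponent is at most $q-2$. Replacing a factor $y_i^{q-1}$ by $g_i$ lowers the total degree. Repeated replacement thus reduces any monomial to a combination of the entries of $v(y)$, with coefficients polynomial in $1/\varepsilon$. Hence there are square matrices $A_i$ with polynomial entries such that every solution of (3.3) satisfies

$$y_i\,v(y)=A_i(1/\varepsilon)\,v(y),\qquad 1\le i\le\nu.$$

One entry of $v(y)$ is $1$, so $y_i$ is an eigenvalue of $A_i(1/\varepsilon)$. Apply Theorem 3.1 to $h(w,\varepsilon)=\prod_i\det(wI-A_i(1/\varepsilon))$, and set $u_j=\varepsilon_j^{1/p}\to0$. For large $j$, each coordinate of $y^{(j)}$ is one of the finitely many numbers $\phi_l(u_j)$. Along a sub-sequence we therefore have $y^{(j)}=\xi(u_j)$, for a single $\mathbb C^\nu$-valued function $\xi$ which is meromorphic near $0$.

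Now consider the components of

$$\xi(u),\qquad u^{-p}\,\nabla P(\xi(u)),\qquad u^{-2p}\big(P(\xi(u))-u^p\big).\tag{3.4}$$

They are meromorphic near $0$. At $u=u_j$ they are real, and $\Phi_{\varepsilon_j}(y^{(j)})$ is a sum of even powers of them. By (3.2), each has absolute value at most $1+R^q+u_j^{-2p/j}=o(1/u_j)$ there. A function with a pole at $0$ has modulus at least $c/|u|$ near $0$, for some $c>0$. Thus all the functions in (3.4) are holomorphic at $0$.

For the third function, this means $P(\xi(u))=u^p+u^{2p}\psi(u)$ with $\psi$ holomorphic, and so

$$\frac{d}{du}P(\xi(u))=pu^{p-1}+O(|u|^p).$$

For the first two, it means $\xi'(u)=O(1)$ and $\nabla P(\xi(u))=O(|u|^p)$. The chain rule then gives $\frac{d}{du}P(\xi(u))=O(|u|^p)$, a contradiction. $\square$

If (3.1) holds for some $\delta$, it holds for every smaller positive $\delta$. One value of $\delta$ therefore serves any finite family of polynomials.

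## 4. Convergence Analysis

Throughout this section, $\{Z_k=(C_k,D_k,F_k)\}$ is generated by (2.2), and $d_k=\|Z_k-Z_{k-1}\|$.

**Lemma 4.1.** *The sequence $\{Z_k\}$ is bounded, and*

$$a\,d_{k+1}^2\le L(Z_k)-L(Z_{k+1}),\qquad k\ge0.\tag{4.1}$$

*Proof.* In each line of (2.2), compare the minimizer with the previous value of that variable. Adding the three inequalities gives (4.1). Hence $L(Z_k)\le L(Z_0)$. All terms of (2.1) are non-negative, so $\|F_k\|\le L(Z_0)$ and $\|C_k\|\le\|G-F_k\|+\sqrt{L(Z_0)/\tau}$. Finally, $\|D_k\|=m$. $\square$

It follows that $L(Z_k)$ decreases to a limit $\ell\ge0$. We write $e_k=L(Z_k)-\ell$.

**Lemma 4.2.** *There are a constant $M$ and a finite family of real polynomials, each defined on a Euclidean space, with the following property. For every $k\ge1$, some member $P_k$ of the family and some point $x_k$ satisfy*

$$\|x_k\|\le M,\qquad P_k(x_k)=e_k,\qquad\|\nabla P_k(x_k)\|\le Md_k.$$

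*Proof.* Consider the linear space of quadruples $(C,D,F,\Lambda)$ in which $C$ vanishes outside the support of $C_k$, $F$ vanishes outside the support of $F_k$, and $\Lambda$ is a symmetric $m^2\times m^2$ matrix. On this space define

$$P_k(C,D,F,\Lambda)=\lambda\|C_k\|_0+\langle\operatorname{sgn}F_k,F\rangle+Q(C,D,F)+\langle\Lambda,D^{\mathrm T}D-I\rangle-\ell,$$

where $\operatorname{sgn}$ acts entry by entry. The space and the polynomial depend only on the support of $C_k$ and on $\operatorname{sgn}F_k$, so only finitely many of them occur.

A small change in the non-zero entries of $C_k$ or $F_k$ preserves supports and signs. The first and third steps of (2.2) therefore give

$$\nabla_CQ(C_k,D_{k-1},F_{k-1})+2\alpha_{k-1}(C_k-C_{k-1})=0\quad\text{on the support of }C_k,\tag{4.2}$$

$$\operatorname{sgn}F_k+\nabla_FQ(Z_k)+2\gamma_{k-1}(F_k-F_{k-1})=0\quad\text{on the support of }F_k.\tag{4.3}$$

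For the second step, put $H_k=\nabla_DQ(C_k,D_k,F_{k-1})+2\beta_{k-1}(D_k-D_{k-1})$. If $A$ is skew-symmetric, the curve $\sigma\mapsto D_k\exp(\sigma A)$ stays in $\chi$. Differentiating the objective of that step along this curve gives $\langle H_k,D_kA\rangle=0$. Hence $\Lambda_k:=-\frac12D_k^{\mathrm T}H_k$ is symmetric, and

$$\nabla_DQ(C_k,D_k,F_{k-1})+2D_k\Lambda_k+2\beta_{k-1}(D_k-D_{k-1})=0.\tag{4.4}$$

Take $x_k=(C_k,D_k,F_k,\Lambda_k)$. These points are bounded by Lemma 4.1. Since $D_k^{\mathrm T}D_k=I$, we have $P_k(x_k)=e_k$ and $\nabla_\Lambda P_k(x_k)=0$. The gradients of $P_k$ at $x_k$ in $C$, $F$ and $D$ are obtained from the left sides of (4.2), (4.3) and (4.4) by dropping the proximal term and evaluating $\nabla Q$ at $Z_k$. Both changes are $O(d_k)$ uniformly in $k$, because the proximal parameters are less than $b$ and $\nabla Q$ is Lipschitz on bounded sets. $\square$

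We can now prove [9, Theorem 4.2].

**Theorem 4.1.** *Let $\lambda,\tau>0$ and $\alpha_k,\beta_k,\gamma_k\in(a,b)$, where $0<a<b<\infty$. Every sequence $\{Z_k\}$ generated by (2.2) satisfies $\sum_k\|Z_{k+1}-Z_k\|<\infty$ and converges to a stationary point of $L$.*

*Proof.* We first show that $\sum_k d_k<\infty$. If some $e_k$ is zero, then the sequence is constant from that index on, by (4.1). Otherwise $0<e_k\to0$. By Lemma 4.2 and Proposition 3.1, there are $\delta\in(0,1)$ and $k_0\ge1$ such that $e_k^{1-\delta}\le Md_k$ for all $k\ge k_0$. For such $k$, (4.1) and the concavity of $e\mapsto e^\delta$ yield

$$d_{k+1}^2\le\frac{e_k-e_{k+1}}{a}\le\frac{e_k^{1-\delta}}{a\delta}\,\big(e_k^\delta-e_{k+1}^\delta\big)\le d_k\cdot K\big(e_k^\delta-e_{k+1}^\delta\big),\qquad K=\frac{M}{a\delta}.$$

By the arithmetic-geometric mean inequality, $2d_{k+1}\le d_k+K(e_k^\delta-e_{k+1}^\delta)$. Summing over $k_0\le k<n$ gives

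$$\sum_{k=k_0+1}^{n}d_k\le d_{k_0}+Ke_{k_0}^\delta\qquad\text{for all }n>k_0.$$

In both cases $\sum_k d_k<\infty$. Thus $Z_k$ converges to some $\bar Z=(\bar C,\bar D,\bar F)$, and $\bar D\in\chi$.

It remains to show that $\bar Z$ is stationary. For every $C$, the first step of (2.2) gives

$$r(C_{k+1})+Q(C_{k+1},D_k,F_k)\le r(C)+Q(C,D_k,F_k)+b\|C-C_k\|^2.$$

Let $k\to\infty$. By the lower semi-continuity of $r$,

$$r(\bar C)+Q(\bar Z)\le r(C)+Q(C,\bar D,\bar F)+b\|C-\bar C\|^2.$$

Expanding $Q$ at $\bar Z$, we obtain, as $C\to\bar C$,

$$r(C)-r(\bar C)\ge-\langle\nabla_CQ(\bar Z),C-\bar C\rangle-O(\|C-\bar C\|^2).$$

The other two steps give the same inequality for $s$ in the variable $D$ and for $t$ in the variable $F$. Add the three inequalities to

$$Q(Z)-Q(\bar Z)=\langle\nabla Q(\bar Z),Z-\bar Z\rangle+O(\|Z-\bar Z\|^2).$$

The linear terms cancel, leaving $L(Z)-L(\bar Z)\ge-O(\|Z-\bar Z\|^2)$ as $Z\to\bar Z$. By Definition A.1, $0\in\hat\partial L(\bar Z)\subset\partial L(\bar Z)$. $\square$

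## 5. Conclusion

We have proved the convergence theorem of Chen and Wu under its original assumptions. The nonsmooth terms and the constraint are handled by finitely many polynomial Lagrangians, without any need for the supports or signs to stabilize. The gradient inequality for these polynomials follows from one penalty function and the Newton-Puiseux theorem. Since that step is a proof by contradiction, it gives no value for $\delta$. Explicit exponents for polynomials can be found in [10].

## A. Sub-differential and Stationary Points

**Definition A.1** ([17]). *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be finite at $x$. The Fréchet sub-differential $\hat\partial f(x)$ consists of the vectors $z$ such that*

$$f(y)\ge f(x)+\langle z,y-x\rangle-o(\|y-x\|)\qquad\text{as }y\to x.$$

*The limiting sub-differential $\partial f(x)$ consists of the limits of vectors $z_j\in\hat\partial f(x_j)$, where $x_j\to x$ and $f(x_j)\to f(x)$. The point $x$ is stationary if $0\in\partial f(x)$.*

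Taking constant sequences shows that $\hat\partial f(x)\subset\partial f(x)$.
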